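# Nonparametric Estimation for Multivariate Current Status Data in Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the joint distribution function of $d$ event times from $n$ current status observations, where $d$ may grow with $n$ and the error is measured in the Lévy metric. The event times have an arbitrary distribution on $[0,1]^d$. The observation times are independent of them, with successive conditional densities at least $\kappa>0$ on $[0,1]$. We construct estimators by damping an inclusion–exclusion series of kernel inversion formulas. They are uniformly consistent if $d=o(n)$, and otherwise no estimator is. This is the same condition as without censoring. We determine the minimax risk for all $n$ and $d$ up to constants depending only on $\kappa$, whether or not the density of the observation times is known. For uniform observation times and $(\log n)^2/\log\log n\ll d\ll n$, the risk is asymptotically equal to $\log\log(n/d)/\log(n/d)$. Maximum likelihood fails exponentially earlier. For uniform observation times and fixed $\tau>0$, it is uniformly consistent if $d\le(1-\tau)\log_2n$, while for $d\ge(1+\tau)\log_2n$ there are distributions under which every maximizer is inconsistent.

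## 1 Introduction

In the multivariate current status problem a subject has $d$ event times, collected in a vector $X$ with distribution function $F$ on $[0,1]^d$. The vector $X$ is never seen. There is a vector $T$ of observation times, independent of $X$ and with density $q$ on $[0,1]^d$, and we record $T$ and the indicators $\Delta_j=1\{X_j\le T_j\}$. We want to estimate $F$ from $n$ independent copies $(T_i,\Delta_i)$, whose coordinates we write as $T_{ij},\Delta_{ij}$.

As an example, consider a survey in which each person is tested once for each of $d$ past infections, on different occasions. Then $F(t)$ is the probability of having had infection $j$ by age $t_j$, for every $j$.

For $d=1$, Van Es and Graafland (2017) transform the data to resemble uniform deconvolution data and insert kernel estimators in two inversion formulas. Their density estimator behaves like the likelihood based estimators of Groeneboom, Jongbloed and Witte (2010), and they suggest that the advantage of inversion lies in higher dimensions. Benešová, Van Es and Tegelaar (2011) treat $d=2$ with four inversion formulas and note that dimension $d$ calls for $2^d$ of them.

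This raises two questions. How large may $d$ be? Can inversion handle dimensions in which the nonparametric maximum likelihood estimator (NPMLE) fails? We answer both for the distribution function.

We assume nothing about $F$ beyond its support. Supremum norm consistency is then impossible even for $d=1$, so we use the Lévy distance
$$\rho(G,F)=\inf\{\varepsilon>0:\ F(t-\varepsilon)-\varepsilon\le G(t)\le F(t+\varepsilon)+\varepsilon\ \text{ for all }t\in\mathbb R^d\}.$$
Here a scalar is added to every coordinate, and an estimator $G$ may be any real function. If $F(t+\varepsilon)-F(t)\le A\varepsilon$ for all $t$ and $\varepsilon$, then $\sup|G-F|\le(1+A)\rho(G,F)$.

Suppose that the conditional density of each observation time, given the preceding ones, is at least a constant $\kappa>0$. Our results are as follows.

1. Consistent estimation, uniformly in $F$, is possible if and only if $d=o(n)$. Thus censoring does not reduce the number of event times that can be handled.
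2. We find the minimax risk for all $n$ and $d$, up to factors depending only on $\kappa$. The general formula involves a classical constant of polynomial approximation, and the main regimes are in the table below. The upper bounds need no smoothness of $q$ and no knowledge of it other than $\kappa$. The lower bounds hold for every $q$.
3. For uniform $q$, the NPMLE stops being uniformly consistent at $d=(1+o(1))\log_2n$.

| dimension | minimax risk |
|---|---|
| $(d+2)^2\le\frac12\log n$ | of order $(\log n/n)^{1/(d+2)}$ |
| $\sqrt{\log n}\ll d\ll(\log n)^2/(\log\log n)^3$ | $\exp\{-(1+o(1))((\log n)^2/(2d))^{1/3}\}$ |
| $(\log n)^2/\log\log n<d\le n/16$ | of order $\log\log(n/d)/\log(n/d)$ |

The last rate is slow because the Lévy distance demands ever finer resolution in time. At a fixed resolution the error is a power of $d/n$, and for uniform $q$ and $d\gg\log n$ we find the optimal power.

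The earlier theory that we know of keeps $d$ fixed. Yu, Yu and Wong (2006) prove consistency of the NPMLE. Gao and Wellner (2013) obtain the Hellinger rate $n^{-1/3}(\log n)^{(5d-4)/6}$ for $d\ge2$ and densities bounded above and below. Groeneboom (2013) studies pointwise estimation for $d=2$. Castiglioni, Lunghi and Marchesi (2026) consider sequentially chosen queries with one bit of feedback, and need $\varepsilon^{-3}$ queries up to logarithms in constant dimension. Maathuis and Wellner (2008) show that the NPMLE can be inconsistent for a different reason, namely an exactly observed continuous mark.

Our method connects current status data to two subjects in computer science.

The first is lossy population recovery (Dvir et al. 2012; Moitra and Saks 2013), in which each bit of a random string is retained with probability $\mu$. For $\mu<1/2$, Polyanskiy, Suresh and Wu (2017) show that the probability of one string can be estimated with error $n^{-\mu/(2-2\mu)}$ in every dimension, and that this exponent is optimal in very high dimension. See also De, O'Donnell and Servedio (2017). Our exponent at fixed resolution is theirs, and the generating function in Lemma 6.2 adapts their complex analytic construction. Damping an alternating series is an idea used by Efron and Thisted (1976) and Orlitsky, Suresh and Wu (2016).

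The second is approximate inclusion–exclusion (Linial and Nisan 1990; Kahn, Linial and Samorodnitsky 1996; Bogdanov et al. 2019), which governs the intermediate dimensions.

Section 2 constructs the estimator for known $q$, and Section 3 treats unknown $q$. Section 4 gives the optimal rates and Section 5 the comparison with the NPMLE. The longer proofs are collected in Section 6.

## 2 Construction and results

Throughout we write
$$L=\log n,\qquad \nu=n/d,\qquad \Lambda=\log\nu .$$
The letters $c,C$ denote positive absolute constants that may change from line to line. Besides $\rho$ we use the error at resolution $h$,
$$\rho_h(G,F)=\sup_t\max\{F(t-h)-G(t),\ G(t)-F(t+h),\ 0\}.$$
Clearly $\rho\le h+\rho_h$.

### 2.1 A transformation of the current status data

**Condition Q.** There is a $\kappa\in(0,1]$ such that, for every $j$, the conditional density $q_j(\cdot\mid t_1,\dots,t_{j-1})$ of the $j$th observation time given the preceding ones is at least $\kappa$ on $[0,1]$.

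For the uniform density $\kappa=1$. Some condition is needed, since $F$ is not identifiable if $d\ge2$ and all observation times of a subject coincide.

Given the data, draw independent *marks* $A_{ij}\in\{0,1\}$ with success probabilities $\kappa/q_j(T_{ij}\mid T_{i1},\dots,T_{i,j-1})$. Fix a window width $b\in(0,1]$ and put $\mu=\kappa b$. For $a\in[0,\infty)^d$ and $x\in[0,1]^d$ let
$$N_i(a,x)=\#\{j:\ A_{ij}=1,\ a_j\le1-b,\ a_j\le T_{ij}<\min(a_j+b,x_j)\}.$$
The count $N_i(a,X_i)$ is observable, because $T_{ij}<X_{ij}$ means $\Delta_{ij}=0$.

**Lemma 2.1.** *Under Condition Q, $N_i(a,x)$ is distributed as $\mathrm{Bin}(K,\mu)$, for a random $K\in\{0,\dots,d\}$ with*
$$1\{x\le a\}\le P(K=0)\le1\{x\le a+b\}.$$

**Proof.** Given the times and marks of the preceding coordinates, $P(A_{ij}=1,\,T_{ij}\in dt)=\kappa\,dt$. So $N_i(a,x)$ is a sum of independent Bernoulli variables with means $\mu u_j$. Here $u_j=\min\{1,(x_j-a_j)_+/b\}$ if $a_j\le1-b$, and $u_j=0$ otherwise. Let $K$ be a sum of independent Bernoulli variables with means $u_j$. Then $P(K=0)=\prod(1-u_j)$. This equals one if $x\le a$, and zero if some $x_j>a_j+b$. $\square$

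### 2.2 Inversion formulas

We look for a weight function $g$ with
$$|\mathrm E\,g(\mathrm{Bin}(K,\mu))-1\{K=0\}|\le\delta,\qquad K=0,\dots,d.\tag{1}$$
Let $P_F$ be the law of one observation and $\mathrm{TV}$ the total variation distance.

**Lemma 2.2.** *Under Condition Q and (1),*
$$F(a)-\delta\le\mathrm E\,g(N_i(a,X_i))\le F(a+b)+\delta.\tag{2}$$
*For any two distribution functions $F,G$ on $[0,1]^d$,*
$$\rho(G,F)\le b+2\delta+2\sup|g|\;\mathrm{TV}(P_G,P_F).\tag{3}$$

**Proof.** Integrating Lemma 2.1 over $x$ gives (2). The count is a randomized function of the observation. Hence (2), applied to $G$ and to $F$, gives $G(a)\le F(a+b)+2\delta+2\sup|g|\,\mathrm{TV}(P_G,P_F)$. The same holds with $F$ and $G$ interchanged. $\square$

To see the relation with the univariate formulas, write $g(k)=\sum_l(-1)^lc_l\mu^{-l}\binom kl$ and average over the marks. If all windows lie in $[0,1]$, we obtain
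$$\sum_{S\subset\{1,\dots,d\}}(-1)^{|S|}c_{|S|}\prod_{j\in S}\frac{(1-\Delta_{ij})\,1\{a_j\le T_{ij}<a_j+b\}}{b\,q_j(T_{ij}\mid T_{i1},\dots,T_{i,j-1})}.$$
The product is a box kernel estimator of $P(X_j>a_j,\ j\in S)$. For $d=1$ and $c_0=c_1=1$, the sum is a version of the "right" estimator of $F$ of Van Es and Graafland (2017). With all $c_l=1$ it is the inclusion–exclusion formula, whose variance can be exponential in $d$. We therefore damp the coefficients.

### 2.3 Two choices of weights

The first choice is $c_l=P(\mathrm{Poisson}(\lambda)>l)$. In terms of the Laguerre polynomials $\mathcal L_k(u)=\sum_l\binom kl(-u)^l/l!$, it gives
$$g(k)=\int_0^\lambda e^{-u}\mathcal L_k(u/\mu)\,du.\tag{4}$$

**Lemma 2.3.** *For $\mu\le1/2$ and every $d$, the weights (4) satisfy (1) with $\delta=2e^{-\lambda/2}$. Moreover $\sup|g|\le\lambda e^{\lambda(1-2\mu)/(2\mu)}$, and $|g(k)|\le e^{\lambda/\mu}k^{-1/4}$ for $k\ge1$.*

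The second choice is better in moderate dimension. Let
$$\mathcal E_{d,k}=\min_{\deg p\le k}\ \max_{x=0,\dots,d}|p(x)-1\{x=0\}|,$$
the minimum being over real polynomials. This number decreases in $k$, increases in $d$, and vanishes for $k=d$. If $W_d$ is a sum of $d$ independent fair signs, then for $k<d$
$$P(W_d>k)\le\mathcal E_{d,k}\le\sqrt d\,e^{-k^2/(2d+1)}.\tag{5}$$
The left inequality is due to Bogdanov et al. (2019, Corollary 2.2). The right one is verified in Section 6.2.

**Lemma 2.4.** *There is an absolute constant $C_1\ge1$ such that, for $1\le k\le d$, some $g$ satisfies (1) with $\delta=\mathcal E_{d,k}$ and*
$$\mathrm E\,g(\mathrm{Bin}(K,\mu))^2\le\big(C_1(1+k/(d\mu))\big)^k,\qquad K\le d.$$

### 2.4 The final estimator with $q$ known

Choose $h\le1/2$ and write $2h=b+\eta$ with $b,\eta>0$. Let $g$ satisfy (1), and let $\sigma\ge1$, $\varepsilon\in(0,1)$ and the integer $r\ge1$ be such that
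$$\mathrm E\,g(\mathrm{Bin}(K,\mu))^2\le\sigma^2\quad(K\le d),\qquad |g(k)|\le\varepsilon\quad(r<k\le d).\tag{6}$$
Let $\tilde g$ equal $g$ clipped to $[-\sigma^2/\varepsilon,\sigma^2/\varepsilon]$ for $k\le r$, and zero for $k>r$.

If some $t_j<h$, put $\hat F_n(t)=0$. Otherwise put $a_j(t)=\min\{1,\eta\lceil(t_j-h)/\eta\rceil\}$ and
$$\hat F_n(t)=\frac1n\sum_{i=1}^n\tilde g\big(N_i(a(t),X_i)\big),\tag{7}$$
clipped to $[0,1]$. The vectors $a(t)$ form a grid of at most $(3/\eta)^d$ points. Once $\tilde g$ is tabulated, one evaluation takes $O(nd)$ operations.

**Theorem 2.5.** *Assume Condition Q, (1) and (6), and put $\gamma=\varepsilon^2/\sigma^2$. For every $F$,*
$$P\big(\rho_h(\hat F_n,F)>\delta+16\varepsilon\big)\le6\Big(\frac{100\,r}{\eta\gamma^2}\Big)^de^{-n\gamma/14}.$$

With the weights (4) we get a bound in which $n$ and $d$ enter only through their ratio.

**Theorem 2.6.** *Assume Condition Q. There is an absolute $\nu_0$ such that, for $\nu\ge\nu_0$ and $1/\nu\le h\le1/4$, an estimator (7) satisfies*
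$$\sup_F\mathrm E\,\rho_h(\hat F_n,F)\le20\,(\Lambda^4/\nu)^{\kappa h/(1-2\kappa h)}.$$
*With $h=\log\Lambda/(\kappa\Lambda)$ we have, as $\nu\to\infty$ and uniformly in $d$,*
$$\sup_F\mathrm E\,\rho(\hat F_n,F)\le(1+o(1))\frac{\log\log\nu}{\kappa\log\nu}.$$

**Remark 2.7.** The function $\hat F_n$ need not be a distribution function. Replacing it by a distribution function that minimizes $\rho(\hat F_n,\cdot)$ to within $1/n$ gives a Lévy error of at most $2\rho(\hat F_n,F)+1/n$.

## 3 The final estimator with $q$ unknown

We do not estimate $q$. It enters (7) only through the marks, and good marks can be recognized from the observation times alone. Call an array $(A_{ij})$ *balanced* if, for all grid points $a$ and all $x\in[0,1]^d$,
$$1\{x\le a\}-\delta-15\varepsilon\le\frac1n\sum_i\tilde g(N_i(a,x))\le1\{x\le a+b\}+\delta+15\varepsilon,$$
$$\frac1n\sum_i\tilde g(N_i(a,x))^2\le6\sigma^2.$$
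This is a finite set of conditions, involving neither $q$ nor the indicators $\Delta_i$. Use (7) with the first balanced array in lexicographic order, or with the zero array if there is none.

**Theorem 3.1.** *For this estimator, which depends on $q$ only through $\kappa$, Theorems 2.5 and 2.6 remain valid.*

We do not claim that the search for a balanced array can be done efficiently.

## 4 Optimal rates

Let $R_q(n,d)=\inf_G\sup_F\mathrm E\,\rho(G,F)$, where the estimators $G$ may use $q$. For $n\ge16$ put $D_n=L^2/\log L$ and
$$s_k=\frac kd\Big(\frac Ln\Big)^{1/(k+2)},\qquad\Psi(n,d)=\min_{1\le k\le d}\,(\mathcal E_{d,k}+s_k).$$
Define
$$\Phi(n,d)=\begin{cases}\Psi(n,d),&d\le D_n,\\[2pt] \log\log\bar\nu/\log\bar\nu,\quad\bar\nu=\max(n/d,16),&d>D_n.\end{cases}$$

**Theorem 4.1.** *Let $n\ge16$ and $d\ge1$. For every density $q$ we have $R_q(n,d)\ge c\,\Phi(n,d)$. Under Condition Q we have $R_q(n,d)\le C_\kappa\Phi(n,d)$, with $C_\kappa$ depending only on $\kappa$. The upper bound is attained by an estimator that uses $q$ only through $\kappa$.*

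In high dimension Theorem 2.6 is sharp in a stronger sense.

**Theorem 4.2.** *Let $n/d\to\infty$.*

*(i) If $d/D_n\to\infty$, then $R_q(n,d)\ge(1-o(1))\log\log\nu/\log\nu$, uniformly in $q$. For uniform $q$ the two sides are asymptotically equal.*

*(ii) If $q$ is uniform, $h\in(0,1/4]$ is fixed and $d/\log n\to\infty$, then*
$$\inf_G\sup_F\mathrm E\,\rho_h(G,F)=(d/n)^{h/(1-2h)+o(1)}.$$

**Corollary 4.3.** *Assume Condition Q with $\kappa$ fixed. As $n\to\infty$, $R_q(n,d)\to0$ if and only if $d=o(n)$. The risk has the values given in the table in Section 1.*

**Remark 4.4.** Without censoring the threshold is also $d=o(n)$. It is sufficient because the lower orthants have Vapnik–Chervonenkis dimension $d$. It is necessary by Lemma 6.3 with $\mu=D=1$ and two slightly biased coins, since in that case the data determine $X$.

**Remark 4.5.** By (i), uniform observation times are asymptotically the best choice of $q$ in that range. Our lower bounds on the rate do not cover observation times chosen sequentially from earlier responses.

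## 5 Comparison with the maximum likelihood estimator

Observation $i$ tells us that $X_i$ lies in an orthant $O_i$. Its $j$th side is $[0,T_{ij}]$ if $\Delta_{ij}=1$, and $(T_{ij},1]$ otherwise. An NPMLE is any probability measure $\tilde F_n$ on $[0,1]^d$ that maximizes $\sum_i\log\tilde F_n(O_i)$. We identify measures with their distribution functions.

**Theorem 5.1.**

*(i) Assume Condition Q with $\kappa$ fixed, and $2^dd\log n=o(n)$. Then $\sup_F\mathrm E\,\rho(\tilde F_n,F)\to0$ for every choice of NPMLE.*

*(ii) Let $q$ be uniform and $0<\tau\le1/4$. There are $\alpha,\varepsilon_0>0$, depending only on $\tau$, with the following property. Let $d\ge r=\lceil(1+\tau)\log_2n\rceil$. Let the first $r$ event times be independent $\mathrm{Beta}(\alpha,\alpha)$ variables, and let the others be zero. Then, with probability tending to one, every NPMLE satisfies $\rho(\tilde F_n,F)\ge\varepsilon_0$.*

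**Remark 5.2.** The proof of (ii) shows that the error already occurs in a univariate marginal. Smoothing with a compactly supported kernel moves a distribution by at most a multiple of the bandwidth in Lévy distance. So the smoothed NPMLE with vanishing bandwidth is inconsistent too. If $d=o(n)$, the inversion estimator is consistent for the same distributions.

## 6 Proofs

### 6.1 Proof of Lemma 2.3

We have
$$\mathrm E\binom{\mathrm{Bin}(K,\mu)}l=\mu^l\binom Kl.\tag{8}$$
Hence $\mathrm E\,g(\mathrm{Bin}(K,\mu))=\int_0^\lambda e^{-u}\mathcal L_K(u)\,du$. By orthogonality, the integral over $(0,\infty)$ equals $1\{K=0\}$. The inequality $|\mathcal L_k(u)|\le e^{u/2}$ for $u\ge0$ (Szegő 1975, (7.21.3)) now gives both $\delta=2e^{-\lambda/2}$ and the bound on $\sup|g|$.

For the last claim we use
$$\mathcal L_k(v)=e^v\,\mathrm E\,J_0(2\sqrt{vZ}),\quad Z\sim\mathrm{Gamma}(k+1),\qquad |J_0(y)|\le y^{-1/2}$$
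(Szegő 1975, Theorems 5.4 and 7.31.2). Since $\mathrm EZ^{-1}=1/k$, Jensen's inequality gives $|\mathcal L_k(v)|\le e^v(4vk)^{-1/4}$. Therefore
$$|g(k)|\le e^{\lambda/\mu}k^{-1/4}\int_0^\infty e^{-u}(4u/\mu)^{-1/4}du\le e^{\lambda/\mu}k^{-1/4}.\qquad\square$$

### 6.2 Proof of Lemma 2.4 and of the upper bound in (5)

Let $p$ attain $\mathcal E_{d,k}$, so that $|p|\le2$ on $\{0,\dots,d\}$. Interpolate $p$ at $0,s,\dots,ks$, where $s=\lfloor d/k\rfloor\ge d/(2k)$. For complex $|z|\le2d$, Lagrange's formula gives
$$|p(z)|\le2\sum_{i=0}^k\frac{(3d)^k}{s^ki!(k-i)!}\le2(12e)^k.$$
Write $p(x)=\sum_{l\le k}p_l\binom xl$. The coefficient $p_l$ is an $l$th difference, so it equals $p^{(l)}$ at some point of $[0,d]$. Cauchy's estimate gives $|p_l|\le2(12e)^k\,l!/d^l$.

Put $g(x)=\sum_lp_l\mu^{-l}\binom xl$. By (8), $\mathrm E\,g(\mathrm{Bin}(K,\mu))=p(K)$, which proves (1).

Let $N\sim\mathrm{Bin}(K,\mu)$ and let $(N)_l$ denote the falling factorial. Then $\mathrm E(N)_l\le(d\mu)^l$. Also $(N)_l^2=\sum_i\binom li^2i!\,(N)_{2l-i}$ and $\binom lii!\le l^i$. Hence
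$$\mathrm E(N)_l^2\le(d\mu)^{2l}\big(1+l/(d\mu)\big)^l.$$
Minkowski's inequality yields $\mathrm E\,g(N)^2\le4(k+1)^2(12e)^{2k}(1+k/(d\mu))^k$, which proves the lemma.

For (5), take the discrete Chebyshev polynomial $t_k$, which is $k!$ times the $k$th forward difference of $\binom xk\binom{x-d}k$. By Szegő (1975, Section 2.8),
$$\sum_{x=0}^{d-1}t_k(x)^2=\frac{(d+k)!}{(2k+1)(d-k-1)!}.$$
At $x=-1$ only one term of the difference is nonzero, so $|t_k(-1)|=(d+k)!/d!$. The polynomial $p(x)=t_k(x-1)/t_k(-1)$ has $p(0)=1$ and
$$\sum_{x=1}^dp(x)^2=\frac{d-k}{2k+1}\prod_{i=1}^k\frac{d-i+1}{d+i}\le d\,e^{-k^2/(d+1/2)}.$$
The last step uses $(1-y)/(1+y)\le e^{-2y}$ with $y=(i-\frac12)/(d+\frac12)$. $\square$

### 6.3 Proof of Theorems 2.5 and 3.1

Put $B=\sigma^2/\varepsilon$, so that $B\gamma=\varepsilon$ and $B^2\gamma=\sigma^2$. Clipping changes $g$ by at most $g^2/B$. So $\tilde g$ satisfies (1) with $\delta+2\varepsilon$, and its second moments are at most $\sigma^2$.

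*Step 1: the random marks of Section 2.1 are balanced with high probability.* Fix a grid point $a$. The count $N_i(a,x)$ depends on $x$ only through the vector $v=\mu u$ in the proof of Lemma 2.1. Write it as $N_v$. It is a sum of independent Bernoulli variables with means $v_j$, and it increases with $v$. The vector $v$ ranges over a box $\mathcal B\subset[0,\mu]^d$.

Put $U=1+2r+8\log(1/\gamma)\le11r/\gamma$. Let $\mathcal W$ consist of the $w\in\mathcal B$ whose coordinates are multiples of $\gamma/d$ with sum at most $U$. Then
$$|\mathcal W|\le\binom{d+\lfloor Ud/\gamma\rfloor}d\le(12er/\gamma^2)^d.$$
Let $w^+$ be $w+\gamma/d$, truncated to $\mathcal B$. Given $v$, round it down and, if necessary, decrease its coordinates further one step at a time. This produces a $w\in\mathcal W$ with $w\le v$ such that either $v\le w^+$ or $\sum w_j\ge U-1$.

Let $\Omega_w$ be the event $\{N_{w^+}\ne N_w\}$, united with $\{N_w\le r\}$ if $\sum w_j\ge U-1$. A union bound and Chernoff's inequality give $P(\Omega_w)\le2\gamma$. Outside $\Omega_w$ we have $\tilde g(N_v)=\tilde g(N_w)$, because either the two counts agree or both exceed $r$.

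Let $\mathbb P_n$ denote the average over subjects. By the inequalities of Bernstein and Chernoff, with probability at least $1-4e^{-n\gamma/4}$,
$$|\mathbb P_n\tilde g(N_w)-\mathrm E\tilde g(N_w)|\le\varepsilon,\qquad\mathbb P_n\tilde g(N_w)^2\le2\sigma^2,\qquad\mathbb P_n\Omega_w\le4\gamma.$$
If this holds for all $w\in\mathcal W$, then for all $v$
$$|\mathbb P_n\tilde g(N_v)-\mathrm E\tilde g(N_v)|\le\varepsilon+2B(4\gamma+2\gamma)=13\varepsilon,$$
$$\mathbb P_n\tilde g(N_v)^2\le2\sigma^2+4B^2\gamma=6\sigma^2.$$
By Lemma 2.1 and a union bound over the grid, the random marks fail to be balanced with probability at most $4(100r/(\eta\gamma^2))^de^{-n\gamma/4}$. The same number bounds the probability that no balanced array exists.

*Step 2: balanced marks give an accurate estimator.* For either estimator, the times and marks are independent of the $X_i$. Condition on them, and suppose that the marks are balanced. The variables $\tilde g(N_i(a,X_i))$ are then independent and bounded by $B$.

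Integrate the balance conditions with respect to $F$. The average of these variables has mean between $F(a)-\delta-15\varepsilon$ and $F(a+b)+\delta+15\varepsilon$, and their variances add up to at most $6n\sigma^2$. By Bernstein's inequality, the average deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-n\gamma/14}$.

Take a union bound over the grid. Since $F(t-h)\le F(a(t))$ and $a(t)+b\le t+h$, the bound of Theorem 2.5 follows for both estimators. The proof of Theorem 2.6 uses only this bound. $\square$

### 6.4 Proof of Theorem 2.6

Take $\eta=1/\nu$, so that $\mu=\kappa(2h-1/\nu)\le1/2$. Use (4) with
$$\lambda=\frac\mu{1-\mu}\log\frac\nu{\Lambda^4},\qquad\varepsilon=e^{-\lambda/2},\qquad\sigma=\Lambda e^{\lambda(1-2\mu)/(2\mu)},\qquad r=\lceil\nu^{10}\rceil.$$
We have $\lambda\le\Lambda$, $e^{\lambda/\mu}\le\nu^2$ and $\varepsilon\ge\nu^{-1/2}$. So Lemma 2.3 gives (6) and $\delta=2\varepsilon$.

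Moreover $\gamma=\Lambda^2/\nu$. For large $\nu$, the probability in Theorem 2.5 is therefore at most $6\exp\{d(14\Lambda-\Lambda^2/14)\}\le1/\nu$. Since $\rho_h\le1$, we get $\mathrm E\rho_h\le18\varepsilon+1/\nu$.

The exponent $\mu/(2-2\mu)$ differs from $\kappa h/(1-2\kappa h)$ by at most $2/\nu$, which gives the first claim. For $h=\log\Lambda/(\kappa\Lambda)$ that bound is $O(1/\Lambda)=o(h)$, which gives the second. $\square$

### 6.5 Proof of the upper bound in Theorem 4.1

For bounded $n$ the claim is trivial, since $\rho\le1$. For $d>D_n$ it follows from Theorems 2.6 and 3.1. So let $n$ be large and $d\le D_n$, and let $k$ attain $\Psi(n,d)$. Put $M=32C_1/\kappa$ and $c_2=1/(6\log(32C_1))$.

If $k<\sqrt d$, then $\Psi\ge\inf_dP(W_d\ge\sqrt d)>0$ by (5), and there is nothing to prove.

If $k>c_2L$, then $\Psi\ge s_k\ge cL/d\ge c\log L/L$. Theorem 2.6 suffices, because $\nu\ge\sqrt n$.

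Now let $\sqrt d\le k\le c_2L$. Put $h=b=\eta=\varepsilon=Ms_k$ and $r=d$. We may assume $h\le1/2$, and we have $h\ge1/n$. By the choice of $c_2$,
$$d\mu/k=32C_1(L/n)^{1/(k+2)}\le1.$$
So the second moments in Lemma 2.4 are at most
$$\sigma_0^2=(2C_1k/(d\mu))^k=16^{-k}(n/L)^{k/(k+2)}.$$
Using $d\le k^2$ and $16^k\ge k^4$, we find
$$\frac{h^2}{\sigma_0^2}=M^2\Big(\frac kd\Big)^216^k\,\frac Ln\ge\frac{100\,dL}n.$$
Choose $\sigma\ge\sigma_0$ such that $\gamma=100dL/n$. The probability in Theorem 2.5 is at most $6n^{3d}n^{-7d}\le1/n$. Hence
$$\mathrm E\rho\le\mathcal E_{d,k}+17h+1/n\le C_\kappa\Psi(n,d).$$
By Theorem 3.1 this also holds for unknown $q$. $\square$

### 6.6 Three lemmas for the lower bounds

Put $R_*=\inf_qR_q$. It decreases in $n$. It increases in $d$, because additional event times can be set to zero. We write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, and use the inequalities of Le Cam and Fano as in Tsybakov (2009, Chapter 2).

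We first embed binary strings in the model. Given windows $[a_j,a_j+\mu)\subset[0,1)$ and a random $Y\in\{0,1\}^D$, put $X_j=a_j+\mu Y_j$. An observation reveals exactly the $Y_j$ with $j\in S=\{j:T_j\in[a_j,a_j+\mu)\}$. At the midpoint $t=a+\mu/2$ we have
$$F(t\pm h)=P(Y=0)\quad\text{for all }0\le h<\mu/2.\tag{9}$$
For two laws $P_\pm$ of $Y$, with marginals $P^S_\pm$ on $S$, let
$$H_\mu^2=\mathrm E\,H^2(P_+^S,P_-^S),$$
where $S$ contains each index independently with probability $\mu$. For uniform $q$, this is the squared Hellinger distance between the laws of one observation.

For general $q$, let $\mu=1/m$ with $m$ an integer, and choose the $a_j$ independently and uniformly from $\{0,1/m,\dots,1-1/m\}$. Given $T$, the set $S$ then has the distribution just described. So for some choice of windows the squared Hellinger distance is at most $H_\mu^2$. We always use such a choice.

**Lemma 6.1.** *For all large $n$ and all $d$, $R_*(n,d)\ge c\,\Psi(n,d)$.*

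**Proof.** *Case 1: $(d+2)^2\le L/2$.* Divide $[0,1)^d$ into half-open cubes of side $1/m$, where $m=\lceil40(n/L)^{1/(d+2)}\rceil$. At least half of them have $q$-probability at most $2m^{-d}$. Select $M=\lfloor m/2^{d+1}\rfloor$ of these, $I_1,\dots,I_M$. Then $\log M\ge L/(2d+4)$, which tends to infinity.

Let $F_0$ give mass $1/m$ to each vertex of each selected cube, counted with multiplicity. Spread the remaining mass, which is at least $1/2$, uniformly over $\{0,1\}^d$. The function $1_{I_l}$ is the distribution function of a signed measure with masses $\pm1$ at the vertices of $I_l$. So $F_l=F_0+1_{I_l}/m$ is a distribution function.

All $F_l$ are constant on each cube. Looking at the centres, we see that no $G$ has $\rho(G,F_l)<1/(2m)$ for two different $l\ge1$.

Under $F_0$ every orthant has probability at least $2^{-d-1}$. Passing to $F_l$ changes this probability by $\pm1/m$ if $T\in I_l$, and not at all otherwise. Thus
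$$n\,\chi^2(P_{F_l},P_{F_0})\le n\,4^{d+1}m^{-d-2}\le10^{-d-2}L\le\tfrac1{100}\log M.$$
Fano's inequality gives $R_*\ge1/(4m)\ge cs_d\ge c\Psi$.

*Case 2: $(d+2)^2>L/2$.* Let $j$ be the smallest $k\ge1$ with $\mathcal E_{d,k}\le s_k$. If $j<d$, then (5) gives
$$2^{-j-1}\le\mathcal E_{j+1,j}\le\mathcal E_{d,j}\le(L/n)^{1/(j+2)}.$$
So $(j+2)^2\ge L/2$, whether $j<d$ or $j=d$. It follows that $j\ge2$ and $s_j\le C(j/d)n^{-1/j}$. The choice of $j$ also gives $\Psi\le2\min(s_j,\mathcal E_{d,j-1})$.

By linear programming duality there is a function $\varphi$ on $\{0,\dots,d\}$ that is orthogonal to all polynomials of degree less than $j$, with $\sum|\varphi|=1$ and $\varphi(0)=\mathcal E_{d,j-1}$. Let $P_\pm$ be the exchangeable laws on $\{0,1\}^d$ under which the number of ones has distribution $2\max(\pm\varphi,0)$.

The first $j-1$ moments of these two distributions agree, so $P_+^S=P_-^S$ whenever $|S|<j$. For $\mu=1/m$ with $m=\lceil8e(d/j)n^{1/j}\rceil$ we get
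$$H_\mu^2\le2P(\mathrm{Bin}(d,\mu)\ge j)\le2(ed\mu/j)^j\le1/(4n).$$
The probabilities of $Y=0$ differ by $2\mathcal E_{d,j-1}$. By (9) and Le Cam's inequality,
$$R_*\ge\tfrac14\min\{\mathcal E_{d,j-1},\,1/(2m)\}\ge c\Psi.\qquad\square$$

**Lemma 6.2.** *Let $0<\xi\le1/2$, $\bar\beta=(1+3\xi)\mu\le3/4$ and $\lambda\ge1$. For every $D$ there are laws $P_\pm$ on $\{0,1\}^D$ with*
$$P_+(0)-P_-(0)=\frac{e^{-\lambda/2}}{16\lambda},\qquad H_\mu^2\le\xi^{-1}e^{-\lambda(1-\bar\beta)/\bar\beta}+2e^{-D\mu\xi^2/3}.$$

**Proof.** Put $\mu'=(1+\xi)\mu$ and $\theta=1-\xi\mu'\ge1/2$. Define
$$f(z)=(1-\theta z)^2\exp\Big(\frac\lambda2-\frac\lambda{1-\theta z}\Big),\qquad\sum_K\varphi_Kz^K=\frac{(1-z)f(z)}{32\lambda}.$$
We use repeatedly that $\mathrm{Re}\,(1-y)^{-1}\ge1/2$ for $|y|<1$.

It shows that $|f'|\le\lambda+4$ on the unit disc. By Parseval and Cauchy–Schwarz, the absolute Taylor coefficients of $f$ add up to at most $1+\pi(\lambda+4)/\sqrt6\le8\lambda$. Hence $\|\varphi\|_1\le1/2$. Also $\sum\varphi_K=0$ and $\varphi_0=e^{-\lambda/2}/(32\lambda)$. So
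$$\pi_\pm(K)=|\varphi_K|\pm\varphi_K+(1-\|\varphi\|_1)(1-\theta)\theta^K$$
are probability distributions on the nonnegative integers, with the required difference at zero.

Let a prime denote the image under the thinning $K\mapsto\mathrm{Bin}(K,\mu')$. On generating functions, thinning substitutes $z=1-\mu'+\mu'w$. Then
$$1-z=\mu'(1-w),\qquad1-\theta z=\beta(1-\vartheta w),$$
where $\beta=1-\theta+\theta\mu'\le\bar\beta$ and $\vartheta=\theta\mu'/\beta<1$. In particular, a geometric law with ratio $\theta$ becomes geometric with ratio $\vartheta$. Therefore $\pi_+'(x)+\pi_-'(x)\ge(1-\vartheta)\vartheta^x$.

On the circle $|w|=\vartheta^{-1/2}$ we have
$$|(1-z)f(z)|\le8\mu'\beta^2\vartheta^{-1/2}e^{-\lambda(1-\beta)/(2\beta)}.$$
Parseval's identity on this circle, together with $\vartheta(1-\vartheta)=\theta\xi\mu'^2/\beta^2$, gives
$$H^2(\pi_+',\pi_-')\le\frac4{1-\vartheta}\sum_x\varphi_x'^2\,\vartheta^{-x}\le\frac{\beta^6}{4\theta\xi\lambda^2}\,e^{-\lambda(1-\beta)/\beta}\le\xi^{-1}e^{-\lambda(1-\bar\beta)/\bar\beta}.$$

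To define $P_\pm$, draw $K$ from $\pi_\pm$ and throw $K$ balls independently and uniformly into $D$ cells. Let $Y$ indicate the occupied cells. Then $Y=0$ exactly when $K=0$.

Given $S$, the vector $Y_S$ is a randomized function of the number of balls in $S$, and this number is $\mathrm{Bin}(K,|S|/D)$. So $H^2(P_+^S,P_-^S)\le H^2(\pi_+',\pi_-')$ whenever $|S|\le\mu'D$. The latter fails with probability at most $e^{-D\mu\xi^2/3}$. $\square$

The next lemma replaces $n$ by $n/d$.

**Lemma 6.3.** *Let $J+D\le d$, and let $P_\pm$ be laws on $\{0,1\}^D$ with $P_+(0)-P_-(0)=\Gamma>0$. Suppose that $1/\mu$ is an integer, or that $q$ is uniform and $\mu\le1$. For every estimator $G$ there is an $F$ such that, with probability at least $1-8(nH_\mu^2+1)/J$,*
$$\rho_h(G,F)\ge\Gamma/16\ \text{ for all }h<\mu/2,\qquad\rho(G,F)\ge\min(\mu/2,\Gamma/16).$$

**Proof.** For $\omega\in\{+,-\}^J$ define $F_\omega$ as follows. Draw a label $l$ uniformly from $\{1,\dots,J\}$, and let the first $J$ event times form the $l$th unit vector. The data reveal this label almost surely. Then draw $Y$ from $P_{\omega_l}$ and embed it in the next $D$ event times. Set the remaining ones to zero.

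For $\mathcal S\subset\{1,\dots,J\}$, let $t_{\mathcal S}$ have the window midpoints in the $D$ embedded coordinates, $1/2$ in the label coordinates outside $\mathcal S$, and $2$ elsewhere. As in (9),
$$F_\omega(t_{\mathcal S}\pm h)=J^{-1}\sum_{l\in\mathcal S}P_{\omega_l}(0),\qquad 0\le h<\mu/2.$$
By the Varshamov–Gilbert argument there are at least $e^{J/8}$ vectors $\omega$ at mutual Hamming distance at least $J/4$. For two of them, the displayed values differ by at least $\Gamma/8$ for a suitable $\mathcal S$. So at most one of them satisfies $\max_{\mathcal S}|G(t_{\mathcal S})-F_\omega(t_{\mathcal S})|<\Gamma/16$.

For any two laws, $\mathrm{KL}(P,\frac12(P+P'))\le\chi^2(P,\frac12(P+P'))\le H^2(P,P')$. Hence every $P_{F_\omega}$ is within divergence $H_\mu^2$ of the law obtained by using $\frac12(P_++P_-)$ for all labels. Fano's inequality completes the proof. $\square$

### 6.7 Proof of Theorem 4.2

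The upper bounds follow from Theorem 2.6 with $\kappa=1$. For the lower bounds, fix a small $\xi>0$. Apply Lemmas 6.2 and 6.3 with
$$J=\lfloor d/2\rfloor,\qquad D=d-J,\qquad\lambda=\frac{\bar\beta}{1-\bar\beta}(\Lambda+\log\Lambda).$$
If $d\mu/\Lambda\to\infty$, then $J\to\infty$ and $H_\mu^2=o(1/\nu)$. The probability in Lemma 6.3 then tends to one.

(i) Take $1/\mu=\lceil(1+4\xi)\Lambda/(2\log\Lambda)\rceil$. Since $\Lambda^2/\log\Lambda\le D_n$, we have $d\mu/\Lambda\to\infty$. Furthermore
$$\Gamma=\Lambda^{-(1+3\xi)/(1+4\xi)+o(1)}\gg\mu.$$
So $R_*\ge(1-o(1))\mu/2=(1-o(1))\log\Lambda/((1+4\xi)\Lambda)$.

(ii) Take $\mu=2h(1+\xi)$. Again $d\mu/\Lambda\to\infty$, and now $\Gamma=\nu^{-\bar\beta/(2-2\bar\beta)+o(1)}$.

In both cases, let $\xi$ tend to zero. $\square$

### 6.8 Proof of the lower bound in Theorem 4.1 and of Corollary 4.3

We use the consequence of Stirling's formula that
$$\log P(W_d>k)\sim-k^2/(2d)\qquad\text{for }\sqrt d\ll k\ll d.\tag{10}$$
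By monotonicity of $R_*$ we may assume that $n$ is large. For $d\le D_n$ the bound is Lemma 6.1.

Let $D_n<d\le\sqrt n$, so that $\Phi\le C\log L/L$. Consider $\Psi(n,d_0)$ for $d_0=\lfloor D_n\rfloor$. For $k\le L$, (5) and (10) give $\mathcal E_{d_0,k}\ge L^{-1/2-o(1)}$. For $k>L$ we have $s_k\ge L/(ed_0)$. Hence
$$R_*(n,d)\ge R_*(n,d_0)\ge c\log L/L.$$

Let $d>\sqrt n$. By Theorem 4.2(i), there is an absolute $\nu_1$ such that the bound holds for $\nu\ge\nu_1$. For $\nu<\nu_1$ we have $R_*(n,d)\ge R_*(\lceil\nu_1d\rceil,d)\ge c$. This proves Theorem 4.1.

The consistency criterion follows from Theorems 2.6 and 4.1, and the last row of the table is part of Theorem 4.1. The first row follows from $\Psi\le s_d$ and Case 1 of Lemma 6.1.

For the middle row put $k=\lceil(2dL)^{1/3}\rceil$ and $\ell=(L^2/(2d))^{1/3}$. In that range $\sqrt d\ll k\ll d$ and $\log d+\log L=o(\ell)$. By (5) and (10), both $\log\mathcal E_{d,k}$ and $\log s_k$ are asymptotic to $-\ell$. Since $\mathcal E_{d,k}$ decreases and $s_k$ increases in $k$, $\Psi$ lies between the minimum and the sum of these two numbers. $\square$

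### 6.9 Proof of Theorem 5.1

*Part (i).* We use the convexity argument of Van de Geer (1993). Let $p_G$ be the $G$-probability of the observed orthant. It is the density of $P_G$ with respect to the product of the law of $T$ and counting measure.

Fix $\xi\in(0,1/2)$. Let $F^*$ be the mixture of $F$, with weight $1-\xi$, and the uniform law on $\{0,1\}^d$. Write $p^*=p_{F^*}$ and $\tilde p=p_{\tilde F_n}$. Then $p^*\ge\xi2^{-d}$ almost everywhere.

Put $\phi(u)=2u/(1+u)$. Comparing the likelihoods of $\tilde F_n$ and $\frac12(\tilde F_n+F^*)$, and using $\log u\le u-1$, gives $\mathbb P_n\phi(\tilde p/p^*)\ge1$. On the other hand,
$$P_{F^*}\phi(\tilde p/p^*)=1-\frac12\int\frac{(\tilde p-p^*)^2}{\tilde p+p^*}\le1-\mathrm{TV}(P_{\tilde F_n},P_{F^*})^2.$$
Since $0\le\phi\le2$ and $\mathrm{TV}(P_F,P_{F^*})\le\xi$, it follows that
$$\mathrm{TV}(P_{\tilde F_n},P_{F^*})^2\le2\xi+\sup_G(\mathbb P_n-P_F)\,\phi(p_G/p^*).$$

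The function $\phi$ is 2-Lipschitz, and $p_G$ is linear in $G$. By symmetrization and contraction (Boucheron, Lugosi and Massart 2013, Chapter 11), the expected supremum is at most $4Z$, where
$$Z=\mathrm E\sup_x\frac1n\sum_i\epsilon_iw_x(i),\qquad w_x(i)=\frac{1\{x\in O_i\}}{F^*(O_i)},$$
and the $\epsilon_i$ are independent fair signs.

We have $0\le w_x\le2^d/\xi$. Given $T$, exactly one orthant contains $x$, so $P_Fw_x\le1/(1-\xi)\le2$. Symmetrization then gives $\mathrm E\sup_x\mathbb P_nw_x\le2+2Z$.

There are at most $(n+1)^d$ distinct vectors $(w_x(i))_{i\le n}$. The maximal inequality for finitely many sub-Gaussian variables yields
$$Z^2\le\frac{2d\log(n+1)}n\cdot\frac{2^d}\xi\,(2+2Z).$$
So $Z\to0$, uniformly in $F$. As $\xi$ is arbitrary, $\sup_F\mathrm E\,\mathrm{TV}(P_{\tilde F_n},P_F)\to0$.

Now apply (3) with the weights (4). By Lemma 2.3, $b$ and $\delta$ can be made arbitrarily small with a bound on $\sup|g|$ that does not depend on $d$. This proves (i).

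*Part (ii).* Let $h_2$ be the binary entropy function. Choose successively

- $\zeta\in(0,1/6)$ with $(1+\tau)(1-h_2(3\zeta))>1$,
- $a>0$ with $(2a)^\zeta\le1/8$,
- $\alpha>0$ so small that the $\mathrm{Beta}(\alpha,\alpha)$ law $F_1$ gives mass at most $\zeta/4$ to $[a/2,1-a/2]$.

Let $\mathcal N$ be the set of points with at most $\zeta r$ of their first $r$ coordinates in $(a,1-a)$. The true distribution lies mostly near the vertices of the cube. We show that an NPMLE puts almost no mass on $\mathcal N$.

With probability at least $1-n2^r(2a)^{\zeta r}\ge1-1/n$, every subject has at most $\zeta r$ of its first $r$ observation times outside $(a,1-a)$. We work on this event. If a point of $\mathcal N$ lies in $O_i\cap O_l$, then $\Delta_i$ and $\Delta_l$ differ in at most $3\zeta r$ of their first $r$ coordinates.

Call subject $i$ *good* if the following two conditions hold.

- (a) For every $l\ne i$, $\Delta_i$ and $\Delta_l$ differ in more than $3\zeta r$ of their first $r$ coordinates.
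- (b) $O_i$ meets $O_l$ for some $l\ne i$.

The $\Delta_{ij}$, $j\le r$, are independent fair bits. So (a) fails with probability at most $n2^{-r(1-h_2(3\zeta))}\to0$.

For (b), consider one coordinate $j\le r$. An independent observed interval meets $[0,t]$ with probability
$$\tfrac12+\int_0^t(1-F_1(s))\,ds\ge\tfrac12(1+t).$$
The inequality holds because the integral is concave in $t$ and equals $1/2$ at $t=1$. By symmetry, the interval meets $(t,1]$ with probability at least $\frac12(2-t)$. In the coordinates $j>r$ all intervals contain zero.

Thus, given observation $i$, each other orthant independently meets $O_i$ with probability at least
$$\prod_{j\le r}\frac{1+\min(T_{ij},1-T_{ij})}2=\exp\{-r(\log2-3\log\tfrac32+1+o_P(1))\}.$$
Since $\tau\le1/4$, this exceeds $n^{-0.9}$ with probability tending to one. So (b) holds with probability tending to one. Consequently the number of subjects that are not good is $o_P(n)$.

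Let $\tilde F_n$ be any NPMLE, and put
$$\mathcal D(x)=\frac1n\sum_i\frac{1\{x\in O_i\}}{\tilde F_n(O_i)}.$$
Moving mass towards $x$ cannot increase the likelihood, so $\mathcal D\le1$ everywhere. Since $\int\mathcal D\,d\tilde F_n=1$, we have $\mathcal D=1$ almost everywhere with respect to $\tilde F_n$.

Let $i$ be good. Evaluating $\mathcal D$ at a point of $O_i\cap O_l$, which exists by (b), shows that $1/(n\tilde F_n(O_i))<1$. By (a), a point of $\mathcal N\cap O_i$ lies in no other orthant, so $\mathcal D<1$ there. Hence $\tilde F_n(\mathcal N\cap O_i)=0$, and
$$\tilde F_n(\mathcal N)=\int_{\mathcal N}\mathcal D\,d\tilde F_n=\frac1n\sum_i\frac{\tilde F_n(\mathcal N\cap O_i)}{\tilde F_n(O_i)}\le\frac{\#\{i\text{ not good}\}}n=o_P(1).$$
This bound is the same for all maximizers. It follows that one of the first $r$ marginals of $\tilde F_n$ gives mass at least $\zeta(1-o_P(1))$ to $(a,1-a)$.

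Put $\varepsilon_0=\min(a/2,\zeta/4)$. If $\rho(\tilde F_n,F)<\varepsilon_0$, then each of these marginals gives $(a,1-a)$ mass at most
$$F_1(1-a/2)-F_1(a/2)+2\varepsilon_0\le3\zeta/4.$$
So $\rho(\tilde F_n,F)\ge\varepsilon_0$ with probability tending to one. $\square$
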